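# Exponential decay of the information in scattering coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scattering transform alternates wavelet convolutions and complex moduli, then averages the results at a scale $2^J$. When all orders are kept, it preserves the energy of a signal. We show that, at finite precision, it retains only a vanishing fraction of the information. We consider periodic signals with bounded samples, in any dimension, and tight wavelet frames generated by a regular, rapidly decaying filter bank, such as Haar, Daubechies or Meyer-type wavelets. Until $2^J$ reaches the period, the number of bits per sample needed to specify the coefficients of all orders decays exponentially in $J$, even at an exponentially small precision. At the largest scale, $n$ samples thus yield $O(n^{1-\delta})$ bits, for some $\delta>0$. For signals of bounded energy, the same bound holds at each fixed precision, with $\delta$ depending on the precision. For this second class and suitable one-dimensional wavelets, a positive power of $n$ is necessary.

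## I. Introduction

The scattering transform [1] is a convolutional network whose filters are wavelets and whose non-linearity is the modulus. It is used to classify images and sounds [2], [3], and to define texture models [4]. Since it involves no learning, it is also a natural place to study what a deep cascade does to its input.

In [5], Waldspurger identifies as the central problem of the theory the question of what the transform characterizes in a signal, and what it ignores. Much of the subsequent work concerns energy. Mallat proved that the transform preserves the norm for admissible wavelets [1]. Waldspurger showed that, in dimension one, the energy of a band-limited signal decays exponentially with the order [5]. Other filters and higher dimensions are treated in [6], [7], and Getter recently proved norm preservation for all Parseval filter banks with a low-pass filter [8].

These results do not say how many signals the transform can tell apart. In exact arithmetic, one layer of Cauchy wavelet moduli can be inverted up to a global phase [9], and the separation capacity of finite scattering networks is studied in [10]. At finite precision, Oyallon et al. [11] observed that very different images can have similar low-order coefficients when $J$ is large. They asked whether additional layers could recover the missing information.

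Energy decay does not settle this. For a signal with $n$ samples, it allows one to discard the orders beyond $O(\log n)$, but the resulting bound on the number of coefficients is still larger than $n$. To our knowledge, no sublinear bound was known on the information that the coefficients of all orders carry together.

The present article proves such a bound, for periodic signals with bounded samples and for the tight frames of Section II. The coefficients of all orders can be specified, with precision $O(2^{-\delta J})$, by $O(2^{-\delta J})$ bits per sample. No statistical model of the signals is assumed. For these wavelets and large $J$, no depth therefore allows the stable recovery of a class of bounded signals that has a positive entropy per sample.

Section II defines the transform, Section III states the results, and Section IV proves the main theorem from five lemmas, which are established in the appendices.

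## II. Definition of the scattering transform

For a function or measure $a$ on $\mathbb R^d$, we define $a_j$ by $\hat a_j(\omega)=\hat a(2^j\omega)$, and write $\tilde a$ for the reflection of $a$.

We fix a real function $\phi$ with $\int\phi=1$, a real measure $h$ such that $\phi_1=\phi\star h$, and complex measures $g^1,\dots,g^L$. The wavelets $\psi^l$ are defined by $\psi^l_1=\phi\star g^l$. We set $H_j=h_0\star\dots\star h_{j-1}$, so that $\phi_j=\phi\star H_j$; here $H_0$ is the Dirac mass. Throughout the article, we assume the following, for some $\sigma\in(0,1/2]$.

**(H1)** $\phi$ is bounded and decays faster than any power, $\|\phi-\phi(\cdot-y)\|_2\le C|y|^\sigma$, and $|h|,|g^l|$ have finite moments of all orders.

**(H2)** $|\hat h(\omega)|^2+\frac12\sum_l(|\hat g^l(\omega)|^2+|\hat g^l(-\omega)|^2)\le1$, with equality where $\hat\phi(\omega)\ne0$.

**(H3)** There is a measure $\Theta$ such that, for $j,R\ge1$, the total variation of $2^{dj}H_j\star\tilde H_j-\Theta$ on the ball $B(0,R)$ is at most $CR^{d+1}2^{-\sigma j}$.

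Condition (H2) implies that the frame is tight:
$$|\hat\phi_J(\omega)|^2+\frac12\sum_{j\le J}\sum_l\big(|\hat\psi^l_j(\omega)|^2+|\hat\psi^l_j(-\omega)|^2\big)=1.$$

Two standard families satisfy these conditions.

- Haar and Daubechies wavelets, and their tensor products.
- Meyer-type wavelets, which may be real, analytic or directional. Here $\hat\phi$ is smooth and even, equals $1$ on $B(0,1/2)$ and vanishes outside $B(0,1)$. We take $h=\phi_1$, and any $\hat g^l\in C_c^\infty$ satisfying (H2).

In both cases, $2^{dj}H_j\star\tilde H_j$ has density $(\phi\star\tilde\phi)(2^{-j}x)$, with respect to the counting measure of $\mathbb Z^d$ or to Lebesgue measure respectively. This gives (H3).

We work on the torus $\mathbb T=(\mathbb R/N\mathbb Z)^d$, and $\|\cdot\|$ is the $L^2$ norm over one period. A path is a finite sequence $p=((j_1,l_1),\dots,(j_n,l_n))$, of order $|p|=n$. Let $\mathcal P_J$ be the set of paths whose scales $j_k\in\mathbb Z$ are all at most $J$. We set $U[\varnothing]f=f$, and
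$$U[p,(j,l)]f=|U[p]f\star\psi^l_j|,\qquad S_J[p]f=U[p]f\star\phi_J .$$
The scattering transform is $S_Jf=(S_J[p]f)_{p\in\mathcal P_J}$, and the normalized scattering distance is
$$\operatorname{dist}_J(f,f')=\Big(N^{-d}\sum_{p\in\mathcal P_J}\|S_J[p]f-S_J[p]f'\|^2\Big)^{1/2}.$$
It is at most $N^{-d/2}\|f-f'\|$, and is non-increasing in $J$ (see [1] and (1) below).

## III. Main statement

A *signal* is a real function on $\mathbb T$ that is constant on each of the $N^d$ unit cubes, or pixels. Let $\mathcal B_N$ be the set of signals with values in $[0,1]$. Let $\mathcal E_N$ be the set of signals with $\|f\|^2\le N^d$.

For a set $\mathcal F$ of signals, let $\mathcal H_J(\mathcal F,\varepsilon)$ be the logarithm of the largest number of elements of $\mathcal F$ whose mutual distances $\operatorname{dist}_J$ all exceed $\varepsilon$. A family of this size is an $\varepsilon$-net. So, up to rounding, $\mathcal H_J(\mathcal F,\varepsilon)/\log2$ bits specify $S_Jf$ with precision $\varepsilon$, for any $f\in\mathcal F$.

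**Theorem III.1.** *Assume (H1)–(H3). There exist $\delta\in(0,1]$ and $C>0$, depending only on the filters, such that, for all integers $N,J$ with $1\le2^J\le N$,*
$$\mathcal H_J\big(\mathcal B_N,\,C2^{-\delta J}\big)\le C\,2^{-\delta J}N^d.$$
*In particular, up to a change of $C$, $\mathcal H_J(\mathcal B_N,CN^{-\delta})\le CN^{d-\delta}$ whenever $2^J\ge N$.*

Truncating the transform at any order decreases distances, so the theorem holds at every depth. Translation invariance does not explain the loss, since a global position accounts for only $O(\log N)$ bits.

As a consequence, in any large family of signals, most elements nearly share their coefficients with a great many others.

**Corollary III.2** (Proof in Appendix F). *Let $2^J\ge N$, and let $\mathcal F\subset\mathcal B_N$ be finite. For all $f\in\mathcal F$, except a proportion at most $\exp(-N^{d-\delta})$,*
$$\#\{f'\in\mathcal F:\operatorname{dist}_J(f,f')\le CN^{-\delta}\}\ge\#\mathcal F\cdot\exp(-CN^{d-\delta}).$$
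*If $\mathcal F$ is the set of binary signals and $N$ is large, one of these $f'$ differs from every integer translate of $f$ on at least a quarter of the pixels.*

For signals of bounded energy, we have bounds in both directions.

**Theorem III.3** (Proof in Appendix F). *Assume (H1)–(H3), and let $2^J\ge N$.*

1. *For each $\varepsilon>0$, there exist $\delta_\varepsilon,C_\varepsilon>0$, independent of $N$ and $J$, such that $\mathcal H_J(\mathcal E_N,\varepsilon)\le C_\varepsilon N^{d-\delta_\varepsilon}$.*
2. *Suppose that $d=L=1$, and that $\hat\psi$ is compactly supported in $(0,\infty)$ and equals $\sqrt2$ on some open interval. Then there exists $\beta>0$ such that $\mathcal H_J(\mathcal E_N,1/8)\ge N^\beta$ for all large $N$.*

Analytic Meyer-type wavelets with a narrow transition band satisfy the assumption of the second part.

The exponent $\delta$ given by our proof is very small, and we do not determine the optimal one. We do not know whether $\delta_\varepsilon$ can be taken independent of $\varepsilon$. Frames that are not tight, such as Morlet frames, are not covered.

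## IV. Proof of Theorem III.1

The proof compares two effects of a *jump*, that is, a step at which a path moves to a scale much larger than its previous ones.

- Coefficients that follow a jump depend on long spatial averages, so they are cheap to describe. We can amplify them at almost no cost in information (Lemma IV.5).
- A nonnegative function sends energy through jumps at an increased rate, unless it consists of isolated bumps. Bumps spread as the scale grows, and cannot remain isolated. Almost all the energy therefore ends on amplified paths (Lemma IV.4).

The constants $C,c>0$ depend only on the filters. Let $m$ be an integer and $M=2^m$. Lemmas are stated at unit scale, on a torus of any real side at least $M^2$, and are applied at other scales by dilation. The notation $o(1)$ refers to $m\to\infty$, uniformly in all other data. For a nonnegative $v\in L^2(\mathbb T)$, we write
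$$u=v\star\phi,\qquad V=v\star1_{B(0,1)}.$$

**From one scale to a larger one.** Each path in $\mathcal P_m$ is, in a unique way, a path $p\in\mathcal P_0$ followed by a word $q$ that is empty or begins with a scale $j(q)\in\{1,\dots,m\}$. Let $\mathcal Q$ be the set of these words, and set $j(\varnothing)=m+1$.

There are maps $F_q$, defined on all real $L^2$ functions, such that $S_m[pq]f=F_q(S_0[p]f)$. For $m=1$, they are
$$F_\varnothing z=z\star h,\qquad F_{((1,l),p')}z=S_1[p']\big(|z\star g^l|\big).$$
For general $m$, the word $q$ is a concatenation of $m$ such words, one per octave, and $F_q$ is the composition of the corresponding dilated maps. The $F_q$ are positively homogeneous and commute with translations. By (H2),
$$\sum_q\|F_qz-F_qz'\|^2\le\|z-z'\|^2.\tag{1}$$

The first lemma collects the decay and locality estimates that we need. Part (b) is a weighted form of the energy decay of [5].

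**Lemma IV.1** (Proof in Appendix A). *There exist $\lambda\in(0,1)$ and positive integers $\operatorname{len}(q)$, additive over octaves, such that the following holds for every $m$.*

*(a) $\sum_qe^{-\operatorname{len}(q)}\le1$. Moreover, $|F_qz|\le|z|\star\kappa_q$, for a positive measure $\kappa_q$ with $\int(1+|x|/M)^{d+2}d\kappa_q\le e^{C\operatorname{len}(q)}$.*

*(b) If $v\ge0$, then $\sum_q\|F_qu\|^2=\|u\|^2$ and $\sum_qe^{\lambda\operatorname{len}(q)}\|F_qu\|^2\le e^{Cm}\|u\|^2$.*

*(c) Let $n\ge1$ and $\rho\ge nM$, and let $w>0$ satisfy $w(x)\le w(y)(1+|x-y|/\rho)^t$. Then, with $C_t$ bounded for bounded $t>0$,*
$$\sum_{\operatorname{len}(q)\le n}\int w|F_qz-F_qz'|^2\le C_t\int w|z-z'|^2,$$
$$\sum_{\operatorname{len}(q)\le n}\|\sqrt w\,F_qz-F_q(\sqrt w\,z)\|^2\le C_t\Big(\frac{tnM}\rho\Big)^2\int wz^2.$$

*The paths $p\in\mathcal P_0$ also have lengths for which the maps $S_0[p]$ satisfy (a) and (c) with $M=1$. For $f\in\mathcal B_N$, we have $\sum_pe^{\lambda\operatorname{len}(p)}\|S_0[p]f\|^2\le CN^d$.*

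**Weights on the paths.** For $\eta\in(0,1/4)$, we measure how far $v$ is from a sum of isolated bumps by
$$\operatorname{Int}(v)=\iint_{M^\eta\le|x-y|\le M^{1-\eta}}v(x)v(y)\,dx\,dy.$$
When this quantity is small, $u$ lives on a small set. Its energy is then spread over words and positions according to a fixed law, up to a small power of $M$. We write $P_M(x)=M^{-d}(1+|x|/M)^{-d-2}$.

**Lemma IV.2** (Proof in Appendix B). *Let $\eta$ be small enough. For $m$ large, there are numbers $\pi(q)\ge\frac12e^{-\operatorname{len}(q)}$, independent of $v$, with $\sum_q\pi(q)\le1$ and the following property. If $v\ge0$ and $\operatorname{Int}(v)\le\|u\|^2/m$, there exist a set $D$ and functions $Y_q$ such that*
$$\sup_x|D\cap B(x,M)|\le M^{1/3},\qquad\int_{\mathbb T\setminus D}u^2=o(1)\|u\|^2,$$
$$|Y_q|^2\le M^{1/5}\pi(q)\,V^2\star P_M,\qquad\sum_q\|F_qu-Y_q\|^2=o(1)\|u\|^2.$$

We fix such an $\eta$. The next lemma detects $\operatorname{Int}(v)$ with a combination of low-pass energies whose kernel almost vanishes near the origin.

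**Lemma IV.3** (Proof in Appendix C). *There exist $\eta_0\in(0,1)$ and $C_*\ge d$ with the following property. Set $R=M^{\eta_0}$ and $R'=M^{1+\eta_0/2}$. For $m$ large, there are real numbers $c_1,\dots,c_m$, with $\sum|c_j|\le3$, such that the measure $Q=\sum_jc_j2^{dj}H_j\star\tilde H_j$ satisfies*
$$|Q|(\mathbb R^d)\le M^{C_*},\qquad|Q|\big(\{|x|\le3R\}\cup\{|x|>R'\}\big)\le M^{-\eta_0},$$
*and, for every $v\ge0$,*
$$\langle u,Q\star u\rangle\ge c\operatorname{Int}(v)-M^{-\eta_0}\|u\|^2.$$

We set
$$\gamma=M^{-7C_*},\qquad b=\frac\gamma{m^3},\qquad r=2+2b,\qquad\alpha(q)=1+\gamma\sum_{1\le j<j(q)}c_j2^{dj}.$$
For $m$ large, $\alpha(q)\in[1/2,2]$.

If $e=z-z'$, the words with $j(q)=j\le m$ contribute at most $\|e\star H_{j-1}\|^2-\|e\star H_j\|^2$ to the sum in (1). The empty word contributes $\|e\star H_m\|^2$. Summation by parts gives
$$\sum_q\alpha(q)\|F_qz-F_qz'\|^2\le\|e\|^2+\gamma\langle e,Q\star e\rangle.\tag{2}$$
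By Lemma IV.1(b), equality holds when $z=v\star\phi$ with $v\ge0$, and $z'=0$.

A word is *short* if $\operatorname{len}(q)\le\Lambda=C_1m$, and *long* otherwise. By Lemma IV.1(b), we can choose $C_1$ so that $e^{-\Lambda}\le\gamma^2$ and, for $v\ge0$,
$$\sum_{q\text{ long}}e^{\lambda\operatorname{len}(q)/2}\|F_qu\|^2\le\gamma^2\|u\|^2.\tag{3}$$
We set $\theta(q)=1$ for short words, and $\theta(q)=e^{-C_2\operatorname{len}(q)}$ for long ones. Here $C_2=3C+3$, where $C$ is the constant of Lemma IV.1(a).

**Lemma IV.4** (Proof in Appendix D). *For $m$ large and every $v\ge0$,*
$$\sum_q\frac{\theta(q)}{\alpha(q)\,\pi(q)^b}\,\|F_qu\|_r^r\le e^{-b}\|u\|_r^r.$$

**The cost of a description.** Let $X$ be uniformly distributed on a finite set $\mathcal F\subset\mathcal B_N$. A *field* $y$ is a function of $X$ with values in the real space $L^2(\mathbb T;\ell^2)$. A *scheme of radius $\rho$* for $y$ consists of the following.

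- Finitely many *descriptions* $Z_\nu=(Z_{\nu,i})_{i\in\mathbb Z}$, each located at a point $x_\nu\in\mathbb T$. The $Z_{\nu,i}$ are random variables in standard Borel spaces, and $Z_{\nu,i}$ is a function of $Z_{\nu,i+1}$. The sequences $Z_\nu$ are independent conditionally on $X$.
- *Estimators* $\hat y_i$, $i\in\mathbb Z$, such that $\hat y_i(x)$ is a measurable function of $x$ and of the $Z_{\nu,i}$ with $|x_\nu-x|\le\rho$.

We call $i$ the level. For sequences of random functions, set $\langle\!\langle e,e'\rangle\!\rangle=\sum_i2^{i/2}\,\mathbb E\langle e_i,e'_i\rangle$, and let $|||\cdot|||$ be the associated norm. With $I$ denoting mutual information, the distortion and the cost of the scheme are
$$\mathcal D=|||y-\hat y|||^2,\qquad\mathcal I=\sum_i2^{-i/2}\sum_\nu I(X;Z_{\nu,i}).$$
Let $\Psi(y,\rho)$ be the infimum of $\mathcal D+\mathcal I$ over the schemes of radius $\rho$. This is a spatially local analogue of Dudley's entropy integral [12], built on successive refinement [13].

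**Lemma IV.5** (Proof in Appendix E). *Let $G(y)$ be the field obtained by applying all the maps $\sqrt{\theta(q)\alpha(q)}\,F_q$ to all components of $y$. For $m$ large, uniformly in $\mathcal F$ and $y$,*
$$\Psi(G(y),RM)\le e^{b/16}\,\Psi(y,R).$$
*Moreover, $y_0=\big(e^{-C_2\operatorname{len}(p)/2}S_0[p]X\big)_{p\in\mathcal P_0}$ satisfies $\Psi(y_0,R)\le CN^d$.*

**Conclusion.** Let $\lambda'=\lambda/(2C_2)$. We fix $m$ so large that the lemmas hold and $\gamma^2\le\lambda'b/8$. Let $K=\lfloor J/m\rfloor-1$. We may assume $K\ge1$: since $\operatorname{dist}_J\le1$ on $\mathcal B_N$, the other cases are covered by enlarging $C$. As $\operatorname{dist}_J\le\operatorname{dist}_{Km}$, it suffices to study $S=S_{Km}$.

Each $p\in\mathcal P_{Km}$ factors as $p_0q_1\dots q_K$, where $p_0\in\mathcal P_0$ and $q_k$ leads from scale $M^{k-1}$ to scale $M^k$. At each step, the rescaled torus has side $N/M^{k-1}\ge M^2$. We denote by $\pi_k$ the weights of Lemma IV.2 for this torus, and set
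$$\theta(p)=e^{-C_2\operatorname{len}(p_0)}\prod_k\theta(q_k),\qquad\alpha(p)=\prod_k\alpha(q_k),\qquad\pi(p)=e^{-\operatorname{len}(p_0)}\prod_k\pi_k(q_k).$$
For $f\in\mathcal B_N$, all the functions $U[p]f$ are nonnegative. We can therefore iterate (3) and Lemma IV.4, using Lemma IV.1 for $p_0$:
$$\sum_p\theta(p)^{-\lambda'}\|S[p]f\|^2\le C(1+\gamma^2)^KN^d,\tag{4}$$
$$\sum_p\frac{\theta(p)}{\alpha(p)\pi(p)^b}\|S[p]f\|_r^r\le e^{-bK}N^d.\tag{5}$$

We divide the paths into three classes, which do not depend on $f$.

1. The paths with $\theta(p)<e^{-bK/4}$ carry energy at most $Ce^{-\lambda'bK/8}N^d$, by (4).
2. On the paths with $\theta(p)\ge e^{-bK/4}$ and $\alpha(p)\le e^{bK/2}$, Hölder's inequality and (5) give
$$\sum\|S[p]f\|^2\le\Big(\sum\pi(p)^{-b}\|S[p]f\|_r^r\Big)^{\frac1{1+b}}\Big(N^d\sum\pi(p)\Big)^{\frac b{1+b}}\le e^{-bK/8}N^d.$$
3. The remaining paths satisfy $\theta(p)\alpha(p)\ge e^{bK/4}$.

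Consider the field $y=(\sqrt{\theta(p)\alpha(p)}\,S[p]X)_p$. We apply Lemma IV.5 at each step, after a unitary dilation. This gives a scheme for $y$ with $\mathcal D+\mathcal I\le Ce^{bK/16}N^d$.

Choose a level $i$ with $e^{-bK/8}\le2^{i/2}\le2e^{-bK/8}$. Since the descriptions are conditionally independent,
$$I(X;\hat y_i)\le\sum_\nu I(X;Z_{\nu,i})\le Ce^{-bK/16}N^d,\qquad\mathbb E\|y-\hat y_i\|^2\le Ce^{3bK/16}N^d.$$
We estimate $S[p]X$ by $0$ on the first two classes. On the third, we divide the corresponding component of $\hat y_i$ by $\sqrt{\theta(p)\alpha(p)}$. The resulting estimator $\hat S$ satisfies
$$\mathbb E\|SX-\hat S\|^2\le Ce^{-cK}N^d,\qquad I(X;\hat S)\le Ce^{-cK}N^d.$$

Suppose now that the mutual distances $\operatorname{dist}_J$ in $\mathcal F$ exceed $\varepsilon=(8Ce^{-cK})^{1/2}$. By Markov's inequality, with probability at least $1/2$, $X$ is the element of $\mathcal F$ whose transform is closest to $\hat S$. Fano's inequality [14] then gives
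$$\tfrac12\log\#\mathcal F\le Ce^{-cK}N^d+\log2.$$
Since $K\ge J/m-2$ and $2^{-J}N^d\ge1$, the theorem follows. $\square$

## Appendix A. Proof of Lemma IV.1

The first two lemmas hold on a torus of any side. For $v\ge0$, let $\mu$ be the measure on $\mathbb R^d$ with density $y\mapsto\int_{\mathbb T}v(x)v(x+y)\,dx$. The use of positivity goes back to [1, Lemma 2.7]. The first inequality below is essentially [8, Lemma 2.1].

**Lemma A.1.** *For $v\ge0$ and $y\in\mathbb R^d$,*
$$\mu(B(y,1))\le C\|u\|^2,\qquad\|V\|\le C\|u\|,\qquad\|u-u(\cdot-y)\|^2\le C|y|^\sigma\|u\|^2.$$
*Moreover, $|u|\le V\star k$ for a fixed bounded, rapidly decaying function $k$.*

*Proof.* Take a Schwartz function $\zeta\ge1_{B(0,1)}$ whose Fourier transform is supported where $|\hat\phi|\ge1/2$. By Parseval's identity, $\mu(B(y,1))\le\int\zeta(\cdot-y)\,d\mu\le C\|u\|^2$.

Next, $\|v\star a\|^2=\int a\star\tilde a\,d\mu$ for real $a$. We apply this to $a=1_{B(0,1)}$, and to $a=\phi-\phi(\cdot-y)$ with $|y|\le1$. In the second case, $|a\star\tilde a|$ is bounded both by $C|y|^{2\sigma}$ and by a fixed rapidly decaying function, hence by their geometric mean.

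For the last claim, take $k(x)=C\sup_{B(x,1)}|\phi|$. $\square$

Let $s=\sigma/5$. For a path of order $n$, set $\ell(p)=n+\sum_{k=1}^n|j_k-j_{k-1}|$, with $j_0=0$.

**Lemma A.2.** *There exists $\lambda_0>0$ such that, for every real $z$,*
$$\sum_{p\in\mathcal P_0}e^{\lambda_0\ell(p)}\|U[p]z\|^2\le C\|z\|_{H^{2s}}^2.$$

*Proof.* Let $|z|_t$ be the homogeneous Sobolev seminorm. For $0<t<1$, the modulus does not increase it. Set
$$\mathcal N_j(z)=2^{-2js}\|z\|^2+2^{2js}|z|_{2s}^2,\qquad[\omega]=\max(|\omega|,|\omega|^{-1}).$$
For $\omega\neq0$, the Fourier multiplier of $\mathcal N_j$ is comparable to $|\omega|^{2s}[2^j\omega]^{2s}$.

Condition (H1) implies $\|\phi-\phi(\cdot-y)\|_1\le C|y|^{\sigma/2}$, and (H2) implies $\hat\psi^l(0)=0$. Hence $|\hat\psi^l(\omega)|^2\le C[\omega]^{-5s}$. Since $2^{|j-j'|}\le[2^j\omega][2^{j'}\omega]$, we obtain
$$\sum_{j',l}\mathcal N_{j'}(|z\star\psi^l_{j'}|)\le C|z|_s^2,\qquad\sum_{j',l}2^{2s|j-j'|}\mathcal N_{j'}(|z\star\psi^l_{j'}|)\le C\mathcal N_j(z).\tag{6}$$

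We claim that $\sum_{|p|=n}|U[p]v|_s^2\to0$ as $n\to\infty$, uniformly over all tori and all $v\ge0$ with $\mathcal N_0(v)\le1$. In this sum, all scales in $\mathbb Z$ are allowed.

Fix $J\ge0$. A layer does not increase the sum of the $|\cdot|_t^2$. By Lemma A.1 at scale $2^J$, the paths outside $\mathcal P_J$ therefore contribute at most
$$\sum_{p\in\mathcal P_J}|S_J[p]v|_s^2\le C2^{-2Js}.$$
Since $|z|_s^2\le\|z\|\,|z|_{2s}$, the other paths contribute at most $E_n^{1/2}$, where $E_n=\sum_{p\in\mathcal P_J,|p|=n}\|U[p]v\|^2$.

We bound $E_n$ as in [8]. Average the identity $2\|z\|^2=\|z-z(\cdot+y)\|^2+2\langle z,z(\cdot+y)\rangle$ over $|y|\le\rho\le1$, sum over $z=U[p]v$, and use Lemma A.1:
$$E_n\le C\rho^{4s}+C_J\rho^{-d}(E_n-E_{n+1}).$$
As $E_n$ is non-increasing, $E_n\le C\rho^{4s}+C_J\rho^{-d}/n$. The claim follows.

Let $j^*(p)$ be the last scale of $p$. By the claim and the first inequality in (6), there is an $n$ such that
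$$\sum_{|p|=n}\mathcal N_{j^*(p)}(U[p]v)\le\tfrac14\mathcal N_0(v)\qquad(v\ge0).$$
With the weights $2^{2s\ell(p)}$, the same sum is at most $C^n\mathcal N_0(v)$, by the second inequality. By Hölder's inequality, with the weights $e^{\lambda_0\ell(p)}$ it is at most $\frac12\mathcal N_0(v)$, if $\lambda_0$ is small.

By dilation, this estimate holds from any starting scale, so we can iterate it. The second inequality in (6) handles the first layer, whose input may change sign, and the last incomplete group of layers. Finally, $\|z\|^2\le\mathcal N_j(z)$ for $j\le0$. $\square$

*Proof of Lemma IV.1.* For one octave, set $\operatorname{len}(\varnothing)=C_0$ and $\operatorname{len}((1,l),p')=C_0(2+\ell(p'))$, where $\ell$ is computed from $j_0=1$. For $p\in\mathcal P_0$, set $\operatorname{len}(p)=C_0(2+\ell(p))$. If the integer $C_0$ is large, then $\sum e^{-\operatorname{len}}\le1$ in both cases.

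The map $F_q$ involves at most $\operatorname{len}(q)$ filters, all at scales at most $M$. We take for $\kappa_q$ the convolution of their absolute values. This proves (a).

By Lemma A.1, $|u\star g^l|$ has $H^{2s}$ norm at most $C\|u\|$. Lemma A.2 then gives the exponential moment in (b) for $m=1$. It also shows that the energy at order $n$ tends to $0$, which, with (H2), gives the equality. As $F_qu=U[q]v\star\phi_1$ and $U[q]v\ge0$, we can iterate over octaves. The last statement of the lemma follows in the same way, because signals satisfy $\|f\|_{H^{2s}}\le C\|f\|$.

For (c), the words of length at most $n$ are outputs of a tree of depth at most $n$. At each node, one applies a linear contraction $W$, which is a dilate of either $(h,g^l)$ or $(\phi_1,(\psi^l_j)_{j\le1})$. Some of its outputs then go through a modulus. With $a=|x-y|/\rho$, we have
$$\Big|\sqrt{w(x)/w(y)}-1\Big|\le ta(1+a)^t.$$
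We apply Young's inequality to each filter and sum over the scales. This gives
$$\|w^{1/2}Ww^{-1/2}-W\|\le C_t\,tM/\rho.$$
Multiplication by $\sqrt w$ commutes with the modulus. The first inequality in (c) follows by multiplying $n$ Lipschitz constants. The second follows by replacing the $n$ layers one at a time, as in the commutator argument of [1]. $\square$

## Appendix B. Proof of Lemma IV.2

We normalize $\|u\|=1$. In this appendix, the constants $C$ do not depend on $\eta$.

*Step 1: reduction to bumps.* Partition $\mathbb T$ into equal cubes $\Omega_i$, of diameter between $\frac12M^{1-\eta}$ and $M^{1-\eta}$. By translating the grid, we ensure that the points within distance $2M^{1-\eta}/m$ of the faces carry at most $C/m$ of $\int V^2$. Let $v^\flat$ be obtained by setting $v$ to zero within distance $M^{1-\eta}/m$ of the faces. By Lemma A.1, $\|(v-v^\flat)\star\phi\|^2\le C/m$.

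Divide each $\Omega_i$ into equal cubes of diameter between $\frac12M^\eta$ and $M^\eta$. Let $\Delta_i$, with center $x_i$, be the one where $v^\flat$ has the largest integral. Let $v_i$ be the restriction of $v^\flat$ to the small cubes of $\Omega_i$ at distance less than $M^\eta$ from $\Delta_i$.

Every other small cube $\Delta\subset\Omega_i$ satisfies $(\int_\Delta v^\flat)^2\le\int_\Delta v\int_{\Delta_i}v$. Summing over these cubes gives
$$\Big\|\Big(v^\flat-\sum_iv_i\Big)\star1_{B(0,1)}\Big\|^2\le C\operatorname{Int}(v).$$
Define $u_i$ and $V_i$ from $v_i$, and let $u^\circ=\sum_iu_i$. We have shown that $\|u-u^\circ\|^2\le C/m$. The $V_i$ have disjoint supports and are at most $V$, so $\sum_i\|u_i\|^2\le C$.

Each $v_i$ is supported in $B(x_i,3M^\eta)$. Let $D=\bigcup_iB(x_i,4M^\eta)$. Since $k$ decays rapidly, $u^\circ$ has energy $o(1)$ outside $D$. Moreover, $|D\cap B(x,M)|\le CM^{2d\eta}$, which is at most $M^{1/3}$ if $\eta<1/(6d)$ and $m$ is large.

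*Step 2: one bump.* Let $m_1=\lceil\eta m\rceil$ and $m_2=\lfloor(1-2\eta)m\rfloor$. Write $q=q_1q_2q_3$, where the three words end at the scales $2^{m_1}$, $2^{m_2}$ and $M$. We call $q_1$ or $q_3$ *heavy* if its length exceeds $C_3\eta m$. By Lemma IV.1(b), for a suitable $C_3$ independent of $\eta$, heavy words carry a fraction $o(1)$ of the energy.

Let $z_{i,q_1}=F_{q_1}u_i$. We first show that these functions are localized:
$$\sum_{q_1}\int_{|x-x_i|>\rho}z_{i,q_1}^2\le C(2^{m_1}/\rho)^{1/2}\|u_i\|^2\qquad(\rho\ge2^{m_1}).\tag{7}$$
Take $w=1+\min(1,|x-x_i|/\rho)$. By Lemma A.1, $\int(w-1)u_i^2\le C2^{m_1}\rho^{-1}\|u_i\|^2$.

In the octave ending at scale $2^j$, we apply the second inequality of Lemma IV.1(c) with $n=(\rho/2^j)^{1/2}$, and Lemma IV.1(b) to the longer words. The $w$-weighted energy increases by at most $C(2^j/\rho)^{1/2}\|u_i\|^2$, while the unweighted energy is conserved. Summing over $j\le m_1$ gives (7).

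Each $z_{i,q_1}$ is the convolution of a nonnegative function with $\phi_{m_1}$, so Lemma A.1 controls its regularity. Let $\mathcal V$ be the space of step functions, with mesh about $2^{m_1}/\log m$, on the centered cube of side $2^{m_1}\log m$. By (7) and Lemma A.1, projecting the $z_{i,q_1}(x_i+\cdot)$ on $\mathcal V$ causes a total squared error $o(1)\|u_i\|^2$.

Since $\dim\mathcal V\le C(\log m)^{2d}$, the unit sphere of $\mathcal V$ has a $(1/m)$-net $\mathcal M$ with $\#\mathcal M=M^{o(1)}$. So there are functions $z'_{i,q_1}$, each of the form $a\,e(\cdot-x_i)$ with $e\in\mathcal M$ and $0\le a\le\|u_i\|$, such that
$$\sum_{q_1}\|z_{i,q_1}-z'_{i,q_1}\|^2=o(1)\|u_i\|^2.$$

Set $\pi'(q_2)=(\#\mathcal M)^{-1}\sum_{e\in\mathcal M}\|F_{q_2}e\|^2$. By (1), $\sum\pi'(q_2)\le1$. For $q'=q_1q_2$, let $y_{i,q'}=F_{q_2}z'_{i,q_1}$, or $y_{i,q'}=0$ if $q_1$ is heavy. Then
$$\sum_{q'}\|F_{q'}u_i-y_{i,q'}\|^2=o(1)\|u_i\|^2,\qquad\|y_{i,q'}\|^2\le M^{o(1)}\pi'(q_2)\|u_i\|^2.\tag{8}$$

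*Step 3: the bumps do not interact before scale $2^{m_2}$.* Let $w_i(x)=(1+\operatorname{dist}(x,\Omega_i)/(m^22^{m_2}))^{-d-1}$. By Lemmas IV.1(c) and A.1,
$$\sum_{\operatorname{len}(q')\le m^2}\int_{\Omega_i}|F_{q'}u^\circ-F_{q'}u_i|^2\le C\int w_i|u^\circ-u_i|^2\le C\int w_i\sum_{i'\ne i}V_{i'}^2.$$
On the support of $V_{i'}$, we have $\sum_{i\ne i'}w_i\le C(m^3M^{-\eta})^{d+1}=o(1)$. The words longer than $m^2$ carry a fraction $o(1)$ of the energies of $u^\circ$ and $u_i$. Hence $y_{q'}=\sum_i1_{\Omega_i}y_{i,q'}$ satisfies
$$\sum_{q'}\|F_{q'}u-y_{q'}\|^2=o(1).$$

*Step 4: the last octaves.* Let $\chi$ be the uniform probability density on $B(0,M/m)$. Set $Y_q=(F_{q_3}y_{q'})\star\chi$, or $Y_q=0$ if $q_3$ is heavy. By Lemma A.1 at scale $M$, $\sum_q\|F_qu-F_qu\star\chi\|^2\le Cm^{-\sigma}$. With (1) and Step 3, this gives $\sum_q\|F_qu-Y_q\|^2=o(1)$.

By Lemma IV.1(a) and the Cauchy–Schwarz inequality, $|Y_q|^2\le M^{C\eta+o(1)}\,y_{q'}^2\star P_M$. The kernel $P_M$ varies by a bounded factor over distances at most $M$, and $\|u_i\|^2\le C\int_{\Omega_i}V^2$. So (8) yields
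$$|Y_q|^2\le M^{C\eta+o(1)}\pi'(q_2)\,V^2\star P_M.$$
We define
$$\pi(q)=\tfrac12e^{-\operatorname{len}(q)}+\tfrac12e^{-\operatorname{len}(q_1)}\pi'(q_2)e^{-\operatorname{len}(q_3)}.$$
When $Y_q\ne0$, neither $q_1$ nor $q_3$ is heavy, so $\pi'(q_2)\le2M^{C\eta}\pi(q)$. The lemma follows for $\eta$ small enough. $\square$

## Appendix C. Proof of Lemma IV.3

Let $A=\phi\star\tilde\phi/\|\phi\|_2^2$. This function decays rapidly, $|A|\le1$, and $1-A(y)\le C|y|^{2\sigma}$. With $\mu$ as in Appendix A,
$$\langle u,Q\star u\rangle=\|\phi\|_2^2\int\sum_jc_jA(y/2^j)\,d\mu(y).$$

Let $j_2=\lceil(1-\eta/2)m\rceil$. If the constant $\vartheta<1$ is close enough to $1$, then, for all $y$,
$$\sum_{j\ge j_2}(1-\vartheta)\vartheta^{j-j_2}A(y/2^j)\ge0.\tag{9}$$
Indeed, choose $r_0$ such that $A\ge1/2$ on $B(0,r_0)$. Let $j_*\ge j_2$ be the first index with $|y|\le r_02^{j_*}$. The terms $j\ge j_*$ sum to at least $\frac12\vartheta^{j_*-j_2}$. For $j<j_*$, we have $|A(y/2^j)|\le C2^{j-j_*}$, so these terms sum to at most $C(1-\vartheta)\vartheta^{j_*-j_2}$ in absolute value.

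Let $A_*$ be the sum in (9) restricted to $j\le m$, and let $\epsilon=\vartheta^{m-j_2}$. By (9), $A_*\ge-\epsilon$. For $|y|\ge M$, the decay of $A$ gives $|A_*(y)|\le C\epsilon(M/|y|)^{d+1}$. By Lemma A.1 at scale $M$, there is a constant $C'$ such that
$$\int\max(-A_*,0)\,d\mu\le C'\epsilon\int A(y/M)\,d\mu(y).$$

Let $j_1=\lceil\eta_1m\rceil$, for a small $\eta_1>0$. We take for $c_j$ the coefficients of the combination
$$\sum_jc_jA(y/2^j)=A_*(y)+C'\epsilon A(y/M)-A(y/2^{j_1}).$$
Then $\sum|c_j|\le3$ for $m$ large, $|\sum c_j|\le C\epsilon$, and
$$\|\phi\|_2^{-2}\langle u,Q\star u\rangle\ge\int\big(\max(A_*(y),0)-A(y/2^{j_1})\big)\,d\mu(y).$$

For $|y|\le M^{1-\eta}$, we have $A_*(y)\ge1-M^{-c'}$, where $c'>0$ does not depend on $\eta_1$. We choose $\eta_1$ so that $4^{j_1}<M^\eta$ and $4^{dj_1}\le M^{c'/2}$ for $m$ large. We split the integral, and use Lemma A.1.

- The ball $|y|\le4^{j_1}$ contributes at least $-CM^{-c'/2}\|u\|^2$.
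- Outside this ball, $\int|A(y/2^{j_1})|\,d\mu\le C2^{-j_1}\|u\|^2$, by rapid decay.
- Outside this ball, $\int\max(A_*,0)\,d\mu\ge\frac12\operatorname{Int}(v)$.

This gives the lower bound, for any small enough $\eta_0$.

By (H3), $|Q|(B(0,3R))\le CR^{d+1}(\epsilon+2^{-\sigma j_1})$. This is at most $\frac12M^{-\eta_0}$ if $\eta_0$ is small. Finally, let $a=|h|(\mathbb R^d)\ge1$. For $j\le m$ and any $t$,
$$\int(1+|y|/M)^t\,d|H_j|\le\prod_{0\le k<j}(a+C_t2^{k-m})\le C'_ta^m.$$
The case $t=0$ bounds $|Q|(\mathbb R^d)$. A large fixed $t$ bounds $|Q|(\{|y|>R'\})$. $\square$

## Appendix D. Proof of Lemma IV.4

By Lemma IV.1(a), $\|F_qu\|_r^r\le e^{3C\operatorname{len}(q)}\|u\|_r^r$. With our choice of $C_2$, the long words contribute at most $4e^{-\Lambda}\|u\|_r^r=o(b)\|u\|_r^r$. It remains to bound the contribution $\Sigma$ of the short words. We may assume $v\ne0$.

*Localization.* Let $\rho=m^2M$, and
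$$E=V^2\star\big(\rho^{-d}(1+|\cdot|/\rho)^{-d-1}\big),\qquad w=E^b.$$
Then $w(x)\le w(y)(1+|x-y|/\rho)^{(d+1)b}$. By homogeneity, we normalize $\int wu^2=1$.

Let $v'=\sqrt w\,v$, and define $u',V'$ from $v'$. The functions $V'$ and $\sqrt w\,V$ are comparable. Moreover, $|u'-\sqrt w\,u|\le Cb\,V'\star k'$ for a rapidly decaying $k'$. By Lemma A.1,
$$\|u'-\sqrt w\,u\|=O(b),\qquad\int wE\le C\int wV^2\le C.$$
By Lemma IV.1(c) and (1),
$$\sum_{q\text{ short}}\|\sqrt w\,F_qu-F_qu'\|^2=O(b^2).\tag{10}$$

*Expansion in $b$.* Set $X_q=|F_qu|^2/(\pi(q)E)$, so that
$$\Sigma=\sum_{q\text{ short}}\int w|F_qu|^2\,\alpha(q)^{-1}X_q^b.$$
For short words, the bounds $|F_qu|\le V\star k\star\kappa_q$ and $\pi(q)\ge\frac12e^{-\Lambda}$ give $X_q\le M^C$. Since $|\alpha(q)-1|\le3\gamma M^d$,
$$\alpha(q)^{-1}X_q^b\le1-(\alpha(q)-1)+b\log^+X_q+O(b).$$

By (10), (3) and the equality case of (2),
$$\sum_{q\text{ short}}(\alpha(q)-1)\int w|F_qu|^2=\gamma\langle u',Q\star u'\rangle+O(b).$$
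We apply Lemma IV.3 to $v'$, and recall that $\gamma=bm^3$:
$$\Sigma\le1+b\big(T-cm^3\operatorname{Int}(v')+C\big),\qquad T=\sum_{q\text{ short}}\int w|F_qu|^2\log^+X_q\le Cm.\tag{11}$$

In the other direction, the inequalities $t^b\ge1+b\log t$ and $t\log t\ge-1$ give
$$\|u\|_r^r=\int wu^2\Big(\frac{u^2}E\Big)^b\ge1+b(T'-C),\qquad T'=\int wu^2\log^+\frac{u^2}E.\tag{12}$$

*The two cases.* We claim that, for $m$ large,
$$\|u\|_r^r-\Sigma\ge cbm.\tag{13}$$
If $\operatorname{Int}(v')>\|u'\|^2/m$, this follows at once from (11) and (12).

Otherwise, we apply Lemma IV.2 to $v'$. Since $(V')^2\star P_M\le Cm^{2d}wE$, we get
$$|Y_q|^2\le\tfrac14M^{1/4}\pi(q)\,wE.$$
Where $X_q>M^{1/4}$, we therefore have $w|F_qu|^2\le4|\sqrt w\,F_qu-Y_q|^2$. By (10) and Lemma IV.2, these regions carry a total weighted energy $o(1)$. As $X_q\le M^C$,
$$T\le(\tfrac14+o(1))\log M.$$

The function $wE$ varies by a bounded factor on balls of radius $M$. Hence $\int_DwE\le CM^{1/3-d}\le CM^{-2/3}$, and
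$$\int_{\{u^2\le M^{1/2}E\}}wu^2\le\int_{\mathbb T\setminus D}wu^2+CM^{-1/6}=o(1).$$
So $T'\ge(\frac12-o(1))\log M$, which proves (13).

Since $\Sigma\le2$ by (11), inequality (13) gives $(1+cbm/2)\Sigma\le\|u\|_r^r$. For $m$ large, $\Sigma\le(1-2b)\|u\|_r^r$. Adding the long words concludes the proof. $\square$

## Appendix E. Proof of Lemma IV.5

We need two auxiliary lemmas. The first one carries a scheme through an almost local map.

**Lemma E.1.** *Let $0<\epsilon\le1$, and let $\rho$ be at most the side of $\mathbb T$. Let $G$ be a $2$-Lipschitz map on $L^2(\mathbb T;\ell^2)$. Assume that, whenever $z=z'$ within distance $\rho$ of a cube $\Delta$,*
$$\int_\Delta|G(z)-G(z')|^2\le\epsilon^3\int\Big(\frac\rho{\operatorname{dist}(x,\Delta)}\Big)^{2d+2}|z-z'|^2.$$
*Then, for every scheme of radius $2\rho$ for $y$,*
$$\Psi(G(y),4\rho)\le|||G(y)-G(\hat y)|||^2+\mathcal I+C\epsilon(\mathcal D+\mathcal I).$$

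*Proof.* Partition $\mathbb T$ into equal cubes of diameter between $\rho/2$ and $\rho$. For $n\ge0$, choose an integer $k_n\ge0$ such that $2^{k_n/2}$ is within a factor $2$ of $2^{(d+1)n}/\epsilon$.

We keep all the descriptions. In addition, for each cube $\Delta$ and each $n$, we make a copy of the descriptions located within $2^{n+2}\rho$ of $\Delta$. The copies are independent conditionally on $X$. We place them in $\Delta$, and delay them by $k_n$ levels: their level $i$ is a copy of the old level $i-k_n$. Only finitely many $n$ are needed.

For each $n$, a description is copied at most $C2^{dn}$ times. The cost therefore increases by at most $C\sum_n2^{dn}2^{-k_n/2}\mathcal I\le C\epsilon\mathcal I$.

Let $\hat y_i^\Delta$ equal $\hat y_i$ within distance $\rho$ of $\Delta$. On the shell $2^n\rho<\operatorname{dist}(x,\Delta)\le2^{n+1}\rho$, let it equal $\hat y_{i-k_n}$, computed from the copies. On $\Delta$, we estimate $G(y)$ by $G(\hat y_i^\Delta)$. This estimator has radius at most $4\rho$.

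A delay of $k_n$ levels multiplies the distortion at each point by $2^{k_n/2}$. Each point lies in at most $C2^{dn}$ shells of index $n$. So the squared $|||\cdot|||$-distance between the new estimator and $G(\hat y)$ is at most
$$C\epsilon^3\sum_n2^{-(2d+2)n}\,2^{dn}\,2^{k_n/2}\,\mathcal D\le C\epsilon^2\mathcal D.$$
The triangle inequality concludes. $\square$

The second lemma says that, if enlarging the radius brings almost no gain, the errors at distant points are almost uncorrelated. This dichotomy is in the spirit of Tao's entropy decrement argument [15].

**Lemma E.2.** *Let $m$ be large. Consider a scheme of radius $R$, with errors $e_i=y-\hat y_i$ and finite value $\mathcal W=\mathcal D+\mathcal I$. Assume that $\Psi(y,2R')\ge(1-\tau)\mathcal W$. Then, for $3R<|z|\le R'$,*
$$|\langle\!\langle e,e(\cdot+z)\rangle\!\rangle|\le CM^d\sqrt\tau\,\mathcal W.$$

*Proof.* Suppose that both $\hat y_i$ and some corrections $\xi_i$ are admissible estimators of radius $2R'$, for descriptions of cost at most $\mathcal I$. Using $\hat y_i+t\xi_i$ as estimators, we get $2t\langle\!\langle e,\xi\rangle\!\rangle-t^2|||\xi|||^2\le\tau\mathcal W$ for all real $t$. Hence
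$$|\langle\!\langle e,\xi\rangle\!\rangle|\le\sqrt{\tau\mathcal W}\;|||\xi|||.\tag{14}$$

Let $\partial_i=\hat y_{i+1}-\hat y_i=e_i-e_{i+1}$, so that $|||\partial|||\le2\sqrt{\mathcal W}$. Let $\Gamma_i=\mathbb E\langle e_i,e_i(\cdot+z)\rangle$. Then
$$(1-2^{-1/2})\sum_i2^{i/2}\Gamma_i=\sum_i2^{i/2}(\Gamma_i-\Gamma_{i+1}),$$
and
$$\Gamma_i-\Gamma_{i+1}=\mathbb E\langle\partial_i,\partial_i(\cdot+z)\rangle+\mathbb E\langle\partial_i,e_{i+1}(\cdot+z)\rangle+\mathbb E\langle e_{i+1},\partial_i(\cdot+z)\rangle.$$
The functions $\partial_i(\cdot\pm z)$ are admissible at level $i+1$ with radius $2R'$, for the original descriptions. By (14), the last two terms contribute at most $C\sqrt\tau\,\mathcal W$.

For the first term, we modify the descriptions. Partition $\mathbb T$ into equal cubes of diameter between $R/2$ and $R$. Color them with at most $CM^d$ colors, so that cubes of the same color are more than $4R'$ apart. Fix one color.

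For a cube $\Delta$ of this color, let $A_i$ be the tuple of level-$i$ descriptions located within $R$ of $\Delta$. Define $B_i$ in the same way from $\Delta+z$. All these groups of descriptions are disjoint.

Using fresh randomness for each $i$, let $A'_i$ be blank with probability $1/2$. Otherwise, let it be a sample from the conditional law of $A_{i+1}$ given $B_{i+1}$. We replace the two groups by a single description, located at the center of $\Delta$, whose level $i$ is
$$\big(A_i,\;B_i,\;(A'_k)_{k\le i}\big).$$
The new descriptions are nested and conditionally independent. The $\hat y_i$ remain admissible, with radius $2R'$.

We check that the cost does not increase. Set $I_i=I(A_i;B_i)\le I(X;A_i)$. By conditional independence,
$$I(X;A_i,B_i)=I(X;A_i)+I(X;B_i)-I_i.$$
The first two terms on the right sum to at most the total information of the original descriptions at this level. The $A'_k$ with $k<i$ are generated from $B_i$, so they add no information on $X$. The variable $A'_i$ adds at most $I(B_{i+1};A'_i)=\frac12I_{i+1}$. The change in cost is therefore at most
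$$\sum_i2^{-i/2}\big(\tfrac12I_{i+1}-I_i\big)=(2^{-1/2}-1)\sum_i2^{-i/2}I_i\le0.$$

For $x\in\Delta$, the value $\partial_i(x)$ is a function of $A_{i+1}$, and $\partial_i(x+z)$ is a function of $B_{i+1}$. Let $\xi_i(x+z)$ be twice the first function evaluated at $A'_i$, or $0$ if $A'_i$ is blank. Set $\xi_i=0$ elsewhere. Conditionally on $A'_i$ not being blank, $(A'_i,B_{i+1})$ has the law of $(A_{i+1},B_{i+1})$. So, for $x\in\Delta$,
$$\mathbb E\langle\partial_i(x),\partial_i(x+z)\rangle=\mathbb E\langle\xi_i(x+z),\,e_i(x+z)-e_{i+1}(x+z)\rangle.$$
The correction $\xi_i$ is admissible at levels $i$ and $i+1$, and $|||\xi|||^2\le2|||\partial|||^2$. We apply (14) twice, and sum over the colors. $\square$

*Proof of Lemma IV.5.* We apply Lemma IV.1(c) with the weight $(1+\operatorname{dist}(x,\Delta)/(nM))^{-t}$. We take $n=\Lambda$ for short words, and $n=\operatorname{len}(q)$ for long words. The factors $\theta(q)$ make the sum over $n$ converge, so
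$$\int_\Delta|G(z)-G(z')|^2\le C_t\int\Big(\frac{\Lambda M}{\operatorname{dist}(x,\Delta)}\Big)^t|z-z'|^2.$$
Since $\Lambda M/R'=\Lambda M^{-\eta_0/2}$, a large fixed $t$ shows that Lemma E.1 applies with $\rho=R'$ and $\epsilon=\gamma^2$. Note also that $4R'\le RM$.

Set $\tau=2\gamma M^{C_*}$. We may assume that $\Psi(y,R)$ is finite.

Suppose first that $\Psi(y,2R')\le(1-\tau)\Psi(y,R)$. By (2), the squared Lipschitz constant of $G$ is at most $1+\tau/2$. Lemma E.1 gives
$$\Psi(G(y),RM)\le(1+\tau/2+C\gamma^2)\,\Psi(y,2R')\le\Psi(y,R).$$

Otherwise $\Psi(y,R)>0$, and we choose a scheme of radius $R$ with $\mathcal W\le(1+\gamma^2)\Psi(y,R)$. Lemma E.2 applies to it, with $2\tau$ in place of $\tau$. We integrate its conclusion against $Q$, and use Lemma IV.3 for the shifts that it does not cover:
$$\langle\!\langle e,Q\star e\rangle\!\rangle\le\big(M^{-\eta_0}+CM^{C_*+d}\sqrt\tau\big)\mathcal W\le CM^{-\eta_0}\mathcal W.$$
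By (2) and Lemma E.1,
$$\Psi(G(y),RM)\le(1+C\gamma M^{-\eta_0}+C\gamma^2)\,\Psi(y,R)=(1+o(b))\,\Psi(y,R).$$

It remains to treat $y_0$. We place one description at the center $x_\nu$ of each pixel. It equals $\lfloor2^iX(x_\nu)\rfloor$ for $i\ge1$, and is constant for $i\le0$. This gives a scheme of radius $\sqrt d$ for the field $X$, with $\mathcal D+\mathcal I\le CN^d$. As above, the map $X\mapsto y_0$ satisfies the assumptions of Lemma E.1, with $\epsilon=1$ and $\rho$ a large constant. For $m$ large, $4\rho\le R$. $\square$

## Appendix F. Proofs of Corollary III.2 and Theorem III.3

### A. Proof of Corollary III.2

By Theorem III.1, $\mathcal F$ can be partitioned into at most $\exp(CN^{d-\delta})$ classes of $\operatorname{dist}_J$-diameter at most $2CN^{-\delta}$. The classes with fewer than $\#\mathcal F\cdot\exp(-(C+1)N^{d-\delta})$ elements cover a proportion at most $\exp(-N^{d-\delta})$ of $\mathcal F$. This proves the first claim.

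For the second, at most $N^d2^{0.82N^d}$ binary signals differ from some integer translate of $f$ on fewer than a quarter of the pixels. For $N$ large, this is less than $2^{N^d}\exp(-CN^{d-\delta})$. $\square$

### B. Proof of the upper bound in Theorem III.3

Here $o(1)$ refers to $N\to\infty$, with $\varepsilon\in(0,1)$ fixed. Let $T=\lceil\varepsilon^{-2}\rceil$ and $\kappa=\lceil4d/\delta\rceil$. For $1\le k\le T+1$, set
$$J_k=\kappa^{k-1}\lfloor\kappa^{-T}\log_2N\rfloor,\qquad a_k=2^{\delta J_k/2}.$$
For each $f\in\mathcal E_N$, there is a $k\le T$ such that the pixels where $a_k<|f|\le a_{k+1}$ carry energy at most $\varepsilon^2N^d$. We set $f$ to zero on these pixels, which moves it by at most $\varepsilon$.

Let $\Omega$ be the union of the pixels where $|f|>a_{k+1}$. It has at most $2^{-4dJ_k}N^d$ pixels. Let $\chi(x)=\max(0,1-4^{-J_k}\operatorname{dist}(x,\Omega))$.

Multiplication by $\chi$, or by $1-\chi$, commutes with the modulus. It commutes with the wavelet transform at scale $2^{J_k}$, up to an operator of norm $C2^{-J_k}$. By Lemma A.2, dilated to this scale, the orders above $J_k^2$ carry energy $o(N^d)$ for each of $f$, $\chi f$ and $(1-\chi)f$. Hence
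$$\|S_{J_k}f-S_{J_k}(\chi f)-S_{J_k}((1-\chi)f)\|=o(N^{d/2}).$$
This remains true if we replace $\chi$, on each pixel, by its value at the center.

The signal $(1-\chi)f$ takes its values in $[-a_k,a_k]$. The scattering distance is homogeneous, and is unchanged when the same constant is added to both signals. So, by Theorem III.1, the transform of this signal is within normalized distance $Ca_k2^{-\delta J_k}=o(1)$ of one of $\exp(C2^{-\delta J_k}N^d)$ fixed points.

The signal $\chi f$ is supported on at most $C2^{-2dJ_k}N^d$ pixels. Choosing its support, then a net of a Euclidean ball, we see that it is within normalized distance $\varepsilon$ of one of $\exp(C_\varepsilon2^{-J_k}N^d)$ fixed signals.

We take the union over $k$, and use $\operatorname{dist}_J\le\operatorname{dist}_{J_k}$. For $N$ large, $\mathcal E_N$ is covered by $\exp(C_\varepsilon2^{-\delta J_1}N^d)$ sets of $\operatorname{dist}_J$-diameter at most $5\varepsilon$. Since $2^{J_1}\ge\frac12N^{\kappa^{-T}}$, the bound follows after renaming $\varepsilon$. Bounded values of $N$ are absorbed in $C_\varepsilon$. $\square$

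### C. Proof of the lower bound in Theorem III.3

We use the convention $\hat\psi(\omega)=\int\psi(x)e^{-i\omega x}dx$. Let $\hat\psi=\sqrt2$ on an open interval $O$, and fix $\xi\in O$. By tightness, $\hat\psi_j$ is the only wavelet that does not vanish on $2^{-j}O$, and $\hat\phi_J$ vanishes there if $j\le J$.

Let $\kappa$ be a large fixed integer, and $n=\lfloor\log_2N/\kappa\rfloor-1$. Let $\xi_j$ be the multiple of $2\pi/N$ closest to $2^{-j}\xi$. For $a\in\{0,1\}^n$, set $j_k=\kappa k+a_k$, and consider the Riesz product
$$f_a(x)=\prod_{k=1}^n(1+\cos\xi_{j_k}x)=1+\sum_{k=1}^n\cos(\xi_{j_k}x)\prod_{k'>k}(1+\cos\xi_{j_{k'}}x).$$
For $\kappa$ large, the $k$-th term of the sum has its spectrum in $\pm2^{-j_k}O$. Hence
$$f_a\star\psi_{j_k}(x)=2^{-1/2}e^{i\xi_{j_k}x}\prod_{k'>k}(1+\cos\xi_{j_{k'}}x),$$
and $f_a\star\psi_j=0$ for the other $j$.

At a given scale, the phase does not depend on $a$. By induction, each $U[p]$ is therefore additive on nonnegative combinations of the $f_a$. Moreover, $S_J[p]f_a$ is the constant $2^{-|p|/2}$ if $p$ is an increasing subsequence of $(j_k)$, and is $0$ otherwise.

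It follows that the vectors $s_a=(2/3)^{n/2}N^{-1/2}S_Jf_a$ satisfy
$$\langle s_a,s_{a'}\rangle=(2/3)^{\#\{k:\,a_k\ne a'_k\}}.$$

The Gilbert–Varshamov bound provides $e^{n/8}$ words of $\{0,1\}^n$ at mutual Hamming distances at least $n/4$. We keep a set $\mathcal A$ of $T=\lfloor e^{n/20}\rfloor$ of them. For $n$ large, $T(2/3)^{n/4}\le1/2$, so the Gram matrix of $(s_a)_{a\in\mathcal A}$ has its eigenvalues in $[1/2,3/2]$.

By the same bound, there are $e^{T/8}$ subsets $\mathcal A'\subset\mathcal A$ whose mutual symmetric differences have at least $T/4$ elements. To each of them, we associate the function
$$(2T)^{-1/2}(2/3)^{n/2}\sum_{a\in\mathcal A'}f_a.$$
By energy conservation, these functions have mean square at most $3/4$. Their mutual scattering distances are at least $1/4$.

Their frequencies are $O(2^{-\kappa})$. For $\kappa$ large, averaging them on each pixel thus moves them by at most $1/20$, and gives elements of $\mathcal E_N$. So $\mathcal H_J(\mathcal E_N,1/8)\ge T/8$, which exceeds a fixed positive power of $N$ for $N$ large. $\square$
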